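# Parameter-uniform convergence of a primal-dual semi-smooth Newton method for smoothed nonlinear L¹ fitting with random noise

Claude

*Autonomous unpublished manuscript*

Clason and Jin proved local superlinear convergence of a semi-smooth Newton method for nonlinear L¹ fitting. Their theorem assumes a second-order condition and fixes the regularization parameter $\alpha$, the smoothing parameter $\beta$ and the number $N$ of elements. We remove the second-order condition and obtain uniformity in all three parameters for their model problem, the identification of a positive potential from a positive state, on a convex polyhedron in dimension $d\le3$. The complementarity parameter is set to $\beta\le1$, and the noise is i.i.d. with a smooth even density that is positive at zero.

If $\alpha$ is small and $N\alpha^{1+d/4}\beta^{1+d/2}$ is large, then with probability $1-O(1/N)$ the undamped iteration, started with zero multiplier, converges from a fixed $L^2$ ball around the true potential. If that product is at least a fixed positive power of $N$, all but a bounded number of steps are quadratic with a uniform constant. Laplace noise and symmetric purely impulsive noise are covered for fixed $\beta$.

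## 1. Introduction

Consider the Tikhonov problem

$$(\mathcal P)\qquad \min_{u\in L^2(\Omega)}\ \|S(u)-y^\delta\|_{L^1}+\frac\alpha2\|u\|_{L^2}^2,$$

where $S$ is a nonlinear forward operator and the data $y^\delta$ contain outliers. Clason and Jin [7] smooth the fitting term with a parameter $\beta>0$, discretize, and apply a semi-smooth Newton method to the resulting system for $u$ and a multiplier $p$. Their main result [7, Thm. 4.4] gives superlinear convergence from an unspecified neighborhood of a solution. It rests on a second-order condition of the form $\alpha>C\|p\|_{L^2}$.

Since $|p|=1$ wherever the residual exceeds $\beta$, this condition fails for small $\alpha$ when a fixed fraction of the data is corrupted. Moreover, the neighborhood may depend on $\alpha$, $\beta$ and the mesh. Mesh independence is raised as a question in [7, Rem. 4.5].

The later paper [8] proves superlinear convergence of a primal variant in function space, for fixed $\alpha$ and $\beta$ and again under a second-order condition. The stability results in [9] require smoothing or a finite-dimensional projection. The mesh-independence theory of [12] concerns discretizations of one fixed problem. In general, the radius of convergence is expected to shrink with the smoothing parameter [6], and the usual remedies are continuation or globalization; see [1] for recent global rates.

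We show that random noise itself supplies the missing curvature and smoothness. The relevant quantity is

$$\eta:=\big(N\alpha^{1+d/4}\beta^{1+d/2}\big)^{-2/(d+4)},\tag{1.1}$$

where $N$ is the number of elements. Our results concern the iteration of [7] with complementarity parameter $c=\beta$, which solves one linear system per step.

* Under the assumptions of Section 2.2, for small $\alpha$ and $\eta$, it converges with high probability from a fixed ball around the true parameter. Neither a second-order condition nor a source condition is needed. If $\eta\le N^{-\nu}$, it reaches a tolerance $\mathrm{tol}$ within $\log_2\log_2(1/\mathrm{tol})+4/\nu+3$ steps (Theorem 4.3).
* For fixed $\alpha$, under a second-order condition, the radius is with high probability independent of the mesh and of $\beta\in[CN^{-2/(d+2)},1]$. This needs only smoothness of the operator into a discrete $H^2$ space and independent data with bounded Lipschitz densities (Theorem 4.5).

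The assumptions on the operator are verified for the model problem of [7], in which $y=S(u)$ solves

$$-\Delta y+uy=f\ \text{ in }\Omega,\qquad \partial_ny=0\ \text{ on }\partial\Omega.\tag{1.2}$$

Here $f\in L^2(\Omega)$, the true potential satisfies $u^\dagger\in L^2(\Omega)$ and $u^\dagger\ge c_0>0$, and $S(u^\dagger)>0$ on $\overline\Omega$. The last condition holds, for example, if $f=1$ and $u^\dagger$ is bounded.

Several ideas are borrowed. Comparing a Newton step for a robust loss with the step for its expectation is classical in linear regression [2] and underlies recent work on smoothed quantile regression [5, 11]. Absorbing nonlinear remainders into the range of the derivative is the idea of range invariance [13]. For a potential problem with Gaussian noise, high-probability local curvature is proved in [16], on neighborhoods that shrink with the discretization. The conditioning argument in Lemma 4.2 is in the spirit of smoothed analysis [17]. To our knowledge, the uniform convergence statements above are new.

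**Remark 1.1.** The theorem in [7] allows arbitrary data and every $c>0$, whereas we need random data and $c=\beta$. We do not treat $\beta=0$. For purely impulsive noise our constants are independent of $\alpha$ and $N$, but not of $\beta$.

Section 2 introduces the setting. Section 3 compares the optimality system with its expectation, and Section 4 analyzes the Newton method. The appendix treats (1.2).

## 2. Discrete problem

### 2.1. Discretization

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded convex polyhedron. We use quasi-uniform, shape-regular simplicial meshes of size $h\le1$ with $N\simeq h^{-d}$ elements $T$. Let $U_h$ be the space of piecewise constants and $\Pi$ the $L^2$ projection onto it. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product.

Let $S_h$ be the discrete forward operator, and set

$$F=\Pi S_h,\qquad \operatorname{sign}_\beta(r)=\max(-1,\min(1,r/\beta)).$$

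For $y^\delta\in U_h$, the discrete optimality system of [7] is

$$(\mathrm{OS}_h)\qquad \alpha u+F'(u)^*p=0,\qquad p=\operatorname{sign}_\beta(F(u)-y^\delta).$$

It describes the stationary points of

$$J(u)=\int_\Omega\psi_\beta(F(u)-y^\delta)\,dx+\frac\alpha2\|u\|^2,\qquad \psi_\beta'=\operatorname{sign}_\beta .$$

Put $W=\{Z\in H^2(\Omega):\partial_nZ=0\}$. On $U_h$ we use the Hilbert norms

$$\|z\|_Y=\min\{\|Z\|_{H^2}:Z\in W,\ \Pi Z=z\},\qquad \|z\|_\alpha^2=\|z\|^2+\alpha\|z\|_Y^2.$$

Their duals with respect to $\langle\cdot,\cdot\rangle$ are denoted by $\|\cdot\|_{Y^*}$ and $\|\cdot\|_{\alpha,*}$.

**Lemma 2.1.** *The following hold with constants independent of $h$.*

1. *$\|z\|\le\|z\|_Y\le Ch^{-2}\|z\|$ and $\|z\|_\infty\le C\|z\|^{1-d/4}\|z\|_Y^{d/4}\le C\alpha^{-d/8}\|z\|_\alpha$.*
2. *If $\|z\|_Y\le R$, then $\|\Phi(z)\|_Y\le C_R\|\Phi\|_{C_b^2(\mathbb R)}$. Moreover,*
$$\|zw\|_Y\le C\|z\|_Y\|w\|_Y,\qquad \|zw\|_\alpha\le C\|z\|_Y\|w\|_\alpha.$$
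3. *For $0<\varepsilon\le1$, every subset of $\{\|z\|_Y\le R\}$ contains an $\varepsilon$-net for $\|\cdot\|_\infty$ with at most $\exp(C_R\varepsilon^{-d/2})$ elements.*

*Proof.* On each element choose a smooth, compactly supported bump $b_T$ with mean one and derivatives of order $j\le2$ bounded by $Ch^{-j}$. Taking $Z=\sum_Tz_Tb_T$ shows that $\|z\|_Y\le Ch^{-2}\|z\|$. The bound $\|z\|\le\|z\|_Y$ is clear.

Now let $Z$ attain the minimum. The Poincaré inequality on elements and $\|\nabla Z\|^2\le C\|Z\|\|Z\|_{H^2}$ give

$$\|Z\|\le2\|z\|+Ch^2\|z\|_Y\le C\|z\|.$$

The Gagliardo–Nirenberg inequality for $Z$ completes the proof of (1).

Since $H^2\subset W^{1,4}$, we have $\Phi(Z)\in W$ with norm at most $C_R\|\Phi\|_{C_b^2}$. Taylor expansion on each element gives

$$\|\Pi\Phi(Z)-\Phi(\Pi Z)\|\le\|\Phi''\|_\infty\|Z-\Pi Z\|_{L^4}^2\le C_Rh^2\|\Phi''\|_\infty.$$

With (1), this proves the first claim of (2). Applying it to a truncated square and polarizing gives the product estimate in $Y$. The one in $\|\cdot\|_\alpha$ follows because $\|z\|_\infty\le C\|z\|_Y$.

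Finally, an $H^2$ ball can be covered by $\exp(C_R\varepsilon^{-d/2})$ balls of radius $\varepsilon/2$ in $L^\infty$ [3], and $\Pi$ is a contraction in $L^\infty$. This gives (3). □

### 2.2. Assumptions

Write $y^\delta=y_h^\dagger+\xi$, with deterministic $y_h^\dagger\in U_h$ and random $\xi\in U_h$. Let

$$\mathcal U=\{u\in U_h:\|u-\Pi u^\dagger\|\le\rho_0\}.$$

We assume that there are $M\ge1$ and $\rho_0,h_0>0$ such that the following hold for $h\le h_0$ and $u\in\mathcal U$.

**(A1)** $F$ is $C^3$, and $\|F^{(j)}(u)(v_1,\dots,v_j)\|_Y\le M\prod_i\|v_i\|$ for $j=1,2,3$.

**(A2)** For every $z\in U_h$ there is $w\in U_h$ with $\|w\|+h^{-2}\|z-F'(u)w\|\le M\|z\|_Y$.

**(A3)** For every $\kappa>0$ there are $C_\kappa,h_\kappa>0$, independent of $u$, such that for $h\le h_\kappa$ and $v\in U_h$ with $\|v\|=1$,
$$|\langle u^\dagger,v\rangle|+\|F''(u)(v,v)\|_Y\le\kappa+C_\kappa\|F'(u)v\|.$$

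**(A4)** $F(\Pi u^\dagger)-y_h^\dagger=b_1+b_2$, where $\|b_1\|\le Mh^2$ and $\|b_2\|_Y\to0$ as $h\to0$.

These conditions express smoothness, approximate surjectivity, compactness combined with injectivity, and consistency. None of them involves $\alpha$, $\beta$ or the noise. All hold for (1.2); see Appendix A.

For the noise, put $G_T(t)=\mathbb E\operatorname{sign}_\beta(t-\xi_T)$. We assume the following for some $\tau>0$.

**(N1)** The values $\xi_T$ are independent, and
$$\mathbb P\big(\big||t-\xi_T|-\beta\big|\le\varepsilon\big)\le M\varepsilon\qquad\text{for }|t|\le\tau,\ \varepsilon>0.$$
On $[-\tau,\tau]$, the derivative $G_T'(t)=\beta^{-1}\mathbb P(|t-\xi_T|\le\beta)$ is bounded by $M$ and $M$-Lipschitz.

**(N2)** $G_T=G$ does not depend on $T$, and $G(0)=0$. On $[-\tau,\tau]$ we have $G'\ge1/M$ and $\|G\|_{C^4}\le M$.

**Example 2.2.** Let the $\xi_T$ be i.i.d. and symmetric. The formula for $G'$ gives the following.

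(a) If they have a density $\varphi\in C_b^3(\mathbb R)$ with $\varphi(0)>0$, then (N1) and (N2) hold with the same $M,\tau$ for **all** $\beta\in(0,1]$. This covers Cauchy noise, and Gaussian noise plus independent symmetric outliers of any law.

(b) For **fixed** $\beta$, it suffices that $\mathbb P(|\xi_T|<\beta)>0$ and that the law has a $C^3$ density near $\pm\beta$. This covers Laplace noise. It also covers the impulsive noise in the experiments of [7], which vanishes with positive probability and is Gaussian otherwise.

From now on $\beta\in(0,1]$. Constants and smallness thresholds depend only on $\Omega$, the mesh regularity, $\|u^\dagger\|$ and the quantities in these assumptions. They do not otherwise depend on $\alpha$, $\beta$ or $h$.

## 3. Optimality system and its expectation

Let $\alpha,\eta\le1$, and define $\varepsilon=(\beta/N)^{2/(d+4)}$ and $n=\varepsilon^{-d/2}$. By (1.1),

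$$\varepsilon=\eta\beta\sqrt\alpha,\qquad n=\frac{\varepsilon^2N}{\beta}=\eta^2\alpha\beta N\ge\max\{N^{1/5},\alpha^{-d/4}\},\qquad h^2\le C\alpha.\tag{3.1}$$

The last bound follows from $\alpha\ge N^{-4/(d+4)}\ge N^{-2/d}$. Since $N\ge\eta^{-2}$, small $\eta$ forces small $h$.

### 3.1. Averaging of the non-smooth terms

For $t\in U_h$, let $G(t)\in U_h$ have the values $G_T(t_T)$. Define

$$D(t)=\beta^{-1}\chi_{\{|t-\xi|\le\beta\}},\qquad \Theta(t)=\operatorname{sign}_\beta(t-\xi)-G(t).$$

For a fixed $R$, let $\mathcal B=\{t\in U_h:\|t\|_\infty\le\tau,\ \|t\|_Y\le R\}$. The Newton iterates depend on the noise, so we need estimates that hold simultaneously on $\mathcal B$.

**Proposition 3.1.** *Under (N1), there is an event $\mathcal E$ of probability at least $1-\exp(-N^{1/5})$ on which, for all $t,\bar t\in\mathcal B$ and $z\in U_h$,*

$$\|(D(t)-G'(t))z\|_{\alpha,*}\le C\eta\sqrt\alpha\,\|z\|_Y,\tag{3.2}$$

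$$\|\Theta(t)-\Theta(\bar t)\|_{\alpha,*}\le C\eta\sqrt\alpha\,\|t-\bar t\|_Y,\qquad \|\Theta(t)\|_{\alpha,*}\le C\eta\sqrt\alpha.\tag{3.3}$$

*Proof.* We use Talagrand's inequality in the following form [15]. Let $\mathcal Z=\sup_\phi|\sum_i(\phi(X_i)-\mathbb E\phi(X_i))|$, where the $X_i$ are independent and $\phi$ ranges over a countable class with $|\phi|\le b$ and $\sum_i\operatorname{Var}\phi(X_i)\le V$. Then, with probability at least $1-e^{-x}$,

$$\mathcal Z\le2\,\mathbb E\mathcal Z+C\sqrt{Vx}+Cbx.$$

Let $\mathcal W$ consist of all $w$ and $|w|$ with $\|w\|_\alpha\le1$. Let $X\in U_h$ have independent values with $|X_T|\le1$ and $\mathbb EX_T^2\le\sigma^2$, and put

$$\mathcal Z(X)=\sup_{w\in\mathcal W}|\langle X-\mathbb EX,w\rangle|.$$

The supremum may be taken over a countable dense subset. By Lemma 2.1, we can take $V=C\sigma^2/N$ and $b=C\alpha^{-d/8}/N$, and we have

$$\|\chi_T\|_{\alpha,*}\le C\alpha^{-d/8}/N.\tag{3.4}$$

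Let $\epsilon_T$ be independent random signs. We symmetrize and then use the contraction principle, which replaces $|w|$ by $w$ at the cost of a factor two [14, Lem. 6.3, Thm. 4.12]. Since $\|\cdot\|_{\alpha,*}$ is a Hilbert norm, this yields

$$\mathbb E\mathcal Z(X)\le C\,\mathbb E\Big\|\sum_T\epsilon_TX_T\chi_T\Big\|_{\alpha,*}\le C\sigma\alpha^{-d/8}N^{-1/2}.$$

Take $x=C'n$. By (3.1), with probability at least $1-e^{-C'n}$,

$$\mathcal Z(X)\le C\big(\sigma\sqrt{n/N}+\alpha^{-1/2}n/N\big)=C\varepsilon\big(\sigma/\sqrt\beta+\eta\big).\tag{3.5}$$

Choose an $\varepsilon$-net of $\mathcal B$ with at most $e^{Cn}$ points. For each net point $t'$, apply (3.5) to

$$X^{t'}=\beta D(t')\qquad\text{and}\qquad \widetilde X^{t'}=\chi_{\{||t'-\xi|-\beta|\le\varepsilon\}}.$$

In both cases $\sigma^2=M\beta$ is admissible, so $\mathcal Z\le C\varepsilon$. Apply (3.5) also to $\operatorname{sign}_\beta(-\xi)$, with $\sigma=1$. For $C'$ large, all these bounds hold together with probability at least $1-e^{-n}$. This defines $\mathcal E$.

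If $\|t-t'\|_\infty\le\varepsilon$, then $|\beta D(t)-X^{t'}|\le\widetilde X^{t'}$. Since $\mathbb E\widetilde X^{t'}\le M\varepsilon$, for $\|w\|_\alpha\le1$ we obtain

$$\beta|\langle D(t)-G'(t),w\rangle|\le\mathcal Z(X^{t'})+\mathcal Z(\widetilde X^{t'})+(1+\beta)M\varepsilon\|w\|_{L^1}\le C\varepsilon.$$

As $\varepsilon/\beta=\eta\sqrt\alpha$, the product estimate of Lemma 2.1 gives (3.2).

With $t_\theta=\bar t+\theta(t-\bar t)\in\mathcal B$, we have element-wise

$$\Theta(t)-\Theta(\bar t)=\int_0^1(D(t_\theta)-G'(t_\theta))(t-\bar t)\,d\theta.$$

This proves the first part of (3.3). The second follows because $\|\Theta(0)\|_{\alpha,*}\le C\varepsilon/\sqrt\beta\le C\eta\sqrt\alpha$. □

### 3.2. Stability and existence

Assume (A1)–(A4), (N1) and (N2), and write $t(u)=F(u)-y_h^\dagger$. Lemma 2.1 gives $\|b_1\|_Y\le C$ and $\|b_1\|_\infty\le Ch^{1/2}$. We may therefore decrease $\rho_0\le1$ and $h_0$, and fix $R$, so that $t(\mathcal U)\subset\mathcal B$ and $b_2\in\mathcal B$.

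For given $(u,p)$ we abbreviate

$$t=t(u),\qquad g=G'(t),\qquad K=F'(u),\qquad \langle Bv,w\rangle=\langle F''(u)(v,w),p\rangle.$$

Note that $1/M\le g\le M$.

**Lemma 3.2.** *For $u,\bar u\in\mathcal U$ and $\bar t=t(\bar u)$,*

$$\big\|g^{-1}(G(t)-G(\bar t))-K(u-\bar u)\big\|_Y\le C\|u-\bar u\|^2.$$

*Proof.* With $\omega=t-\bar t$, the expression equals

$$\omega-K(u-\bar u)-\frac{\omega^2}{G'(t)}\int_0^1(1-\theta)G''(t-\theta\omega)\,d\theta.$$

The functions $1/G'$ and $G''$ extend from $[-\tau,\tau]$ to $\mathbb R$ with bounded $C^2$ norms. The claim follows from (A1) and Lemma 2.1(2). □

If $(\bar u,\bar p)$ solves $(\mathrm{OS}_h)$ with $\bar u\in\mathcal U$, then (A2), $|\bar p|\le1$ and (3.1) give

$$\|\bar p\|_{Y^*}\le M\big(\alpha\|\bar u\|+h^2|\Omega|^{1/2}\big)\le\Lambda_0\alpha\tag{3.6}$$

for a constant $\Lambda_0$. Set $\Lambda=\Lambda_0+1$. The next lemma replaces the second-order condition. Its essential feature is that no negative power of $\alpha$ multiplies $\|z\|_Y$.

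**Lemma 3.3.** *Let $\alpha,\eta$ be sufficiently small, $u\in\mathcal U$ and $\|p\|_{Y^*}\le\Lambda\alpha$. Then, for all $v\in U_h$,*

$$\langle(\alpha+B+K^*gK)v,v\rangle\ge\frac\alpha2\|v\|^2+\frac1{2M}\|Kv\|^2.\tag{3.7}$$

*If $v,q,a,z,s\in U_h$ satisfy*

$$(\alpha+B)v+K^*q=a,\qquad q=g(Kv+z)+s,\tag{3.8}$$

*then*

$$\|v\|+\alpha^{-1}\|q\|_{Y^*}\le CQ,\qquad Q:=\alpha^{-1}\|a\|+\|z\|_Y+\alpha^{-1/2}\|s\|_{\alpha,*}.$$

*Proof.* Assumption (A3) with $\kappa=1/(4\Lambda)$ gives

$$|\langle Bv,v\rangle|\le\Lambda\alpha\big(\kappa\|v\|^2+C_\kappa\|v\|\|Kv\|\big)\le\frac\alpha2\|v\|^2+\alpha\Lambda^2C_\kappa^2\|Kv\|^2.$$

This proves (3.7) for small $\alpha$. By (A1), we also have $\|B\|\le M\Lambda\alpha$.

Use (A2) to write $z=Kw+z_0$. Put $\tilde v=v+w$ and $\tilde s=s+gz_0$. Then $\|w\|\le MQ$, $\|\tilde s\|_{\alpha,*}\le C\sqrt\alpha\,Q$, and

$$(\alpha+B+K^*gK)\tilde v=a+(\alpha+B)w-K^*\tilde s.$$

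Let $m^2=\alpha\|\tilde v\|^2+\|K\tilde v\|^2$, so that $\|K\tilde v\|_\alpha\le Mm$. Testing with $\tilde v$ gives $m^2\le C\sqrt\alpha\,Qm$. Since $q=gK\tilde v+\tilde s$, it follows that

$$\|v\|\le CQ,\qquad \|q\|_{\alpha,*}\le C\sqrt\alpha\,Q,\qquad \|K^*q\|\le C\alpha Q.$$

Finally, let $\|\zeta\|_Y\le1$ and decompose $\zeta=Kw'+\zeta_0$ by (A2). Then $\|\zeta_0\|\le Mh^2$ and $\|\zeta_0\|_Y\le1+M^2$, so $\|\zeta_0\|_\alpha\le C\sqrt\alpha$. Hence

$$|\langle q,\zeta\rangle|\le M\|K^*q\|+C\sqrt\alpha\,\|q\|_{\alpha,*}\le C\alpha Q.\qquad\square$$

**Proposition 3.4.** *There is $\rho_*\in(0,\rho_0]$ with the following property. If $0<\rho\le\rho_*$ and $\alpha,\eta$ are small enough, depending on $\rho$, then on $\mathcal E$ the system $(\mathrm{OS}_h)$ has a solution with $\|\bar u-\Pi u^\dagger\|\le\rho$.*

*Proof.* For $u\in\mathcal U$, define $\hat u$ by

$$\alpha\hat u+K^*\big(\operatorname{sign}_\beta(t-\xi)+gK(\hat u-u)\big)=0.$$

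The map $u\mapsto\hat u$ is continuous, and its fixed points yield solutions of $(\mathrm{OS}_h)$.

Put $e=u-\Pi u^\dagger$ and $b=b_1+b_2=t(\Pi u^\dagger)$. Then $v=\hat u-\Pi u^\dagger$ satisfies (3.8) with $B=0$, $a=-\alpha\Pi u^\dagger$ and

$$z=g^{-1}(G(t)-G(b))-Ke+g^{-1}G(b_2),\qquad s=\Theta(t)+G(b)-G(b_2).$$

Since $G(b_2)=b_2\int_0^1G'(\theta b_2)\,d\theta$, Lemmas 2.1 and 3.2 give $\|z\|_Y\le C(\|e\|^2+\|b_2\|_Y)$. By (3.3) and (A4), $\|s\|_{\alpha,*}\le C(\eta\sqrt\alpha+h^2)$.

The contribution of $a$ to $v$ is $v_1=-\alpha(\alpha+K^*gK)^{-1}\Pi u^\dagger$. By (A3), for $h\le h_\kappa$,

$$\|v_1\|^2+\frac{\|Kv_1\|^2}{M\alpha}\le\kappa\|v_1\|+C_\kappa\|Kv_1\|,$$

so $\|v_1\|\le\kappa+C_\kappa\sqrt{M\alpha}$. Lemma 3.3, with $p=0$ and $a=0$, bounds $v-v_1$. Altogether,

$$\|v\|\le C\big(\|e\|^2+\|b_2\|_Y+\eta+\sqrt\alpha\big)+\kappa+C_\kappa\sqrt{M\alpha}.$$

Choose $\rho_*$ with $C\rho_*\le1/2$ and take $\kappa=\rho/4$. For small $\alpha,\eta$, the ball of radius $\rho$ is mapped into itself, and Brouwer's theorem applies. □

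## 4. Semi-smooth Newton method

For $c=\beta$, the Newton step [7, (4.3)] maps $(u,p)$ to the solution $(u^+,p^+)$ of

$$\begin{cases}\alpha u^++K^*p^++B(u^+-u)=0,\\[2pt] p^+=\operatorname{sign}_\beta(t-\xi)+D(t)K(u^+-u).\end{cases}\tag{4.1}$$

Since $t-\xi=F(u)-y^\delta$, the step uses only the observed data. We measure the distance to a solution $(\bar u,\bar p)$ by

$$E(u,p)=\|u-\bar u\|+\alpha^{-1}\|p-\bar p\|_{Y^*}.$$

**Proposition 4.1.** *Let $\alpha,\eta$ be sufficiently small and let $\mathcal E$ occur. Suppose that $(\bar u,\bar p)$ solves $(\mathrm{OS}_h)$, that $u,\bar u\in\mathcal U$, and that $\|p\|_{Y^*}\le\Lambda\alpha$. Add any $s_0\in U_h$ to the right-hand side of the second equation in (4.1). The resulting system is uniquely solvable, and for a constant $C_1\ge1$,*

$$E(u^+,p^+)\le C_1\big(E(u,p)+\eta\big)\|u-\bar u\|+C_1\alpha^{-1/2}\|s_0\|_{\alpha,*}.\tag{4.2}$$

*The term $\eta$ can be omitted if, on every element, $\operatorname{sign}_\beta$ is affine between $F(u)-y^\delta$ and $F(\bar u)-y^\delta$.*

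*Proof.* A solution of the homogeneous system satisfies (3.8) with $a=z=0$ and $s=(D(t)-g)Kv$. Lemma 3.3 and (3.2) give $\|v\|+\alpha^{-1}\|q\|_{Y^*}\le C\eta\|v\|$. Thus the system is nonsingular for small $\eta$.

Let $e=u-\bar u$, $v=u^+-\bar u$, $q=p^+-\bar p$ and $\bar t=t(\bar u)$. Subtracting $(\mathrm{OS}_h)$ gives (3.8) with

$$\begin{aligned}a&=Be-(K-F'(\bar u))^*\bar p,\\ gz&=G(t)-G(\bar t)-gKe,\\ s&=\Theta(t)-\Theta(\bar t)+(D(t)-g)K(v-e)+s_0.\end{aligned}\tag{4.3}$$

By (A1) and (3.6),

$$\|a\|\le M\|p-\bar p\|_{Y^*}\|e\|+M\|\bar p\|_{Y^*}\|e\|^2\le C\alpha E(u,p)\|e\|.\tag{4.4}$$

Lemma 3.2 gives $\|z\|_Y\le C\|e\|^2$, and Proposition 3.1 gives

$$\|s-s_0\|_{\alpha,*}\le C\eta\sqrt\alpha\,(\|e\|+\|v\|).$$

Applying Lemma 3.3 and absorbing $C\eta\|v\|$ proves (4.2).

In the affine case, $\operatorname{sign}_\beta(t-\xi)-\operatorname{sign}_\beta(\bar t-\xi)=D(t)(t-\bar t)$. We may then take instead

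$$z=t-\bar t-Ke,\qquad s=(D(t)-g)(Kv+z)+s_0.\tag{4.5}$$

Now $\|z\|_Y\le C\|e\|^2$ and $\|s-s_0\|_{\alpha,*}\le C\eta\sqrt\alpha(\|v\|+\|e\|^2)$, which proves the last claim. □

We fix the radii

$$\rho_1=\min\Big\{\frac1{4C_1},\frac{\rho_0}2\Big\},\qquad \rho=\min\Big\{\rho_*,\frac{\rho_1}{2C_1(\Lambda+1)}\Big\},$$

and require $C_1\eta\le1/4$. In particular, $C_1(2\rho+\eta)\le1/2$. The next lemma gives uniqueness and a quantitative form of strict complementarity.

**Lemma 4.2.** *Let $\alpha,\eta$ be sufficiently small. On $\mathcal E$, the system $(\mathrm{OS}_h)$ has exactly one solution with $\|\bar u-\Pi u^\dagger\|\le\rho$. Outside a subset of $\mathcal E$ of probability at most $10M/N$, it satisfies*

$$\big||F(\bar u)-y^\delta|-\beta\big|>N^{-2}\quad\text{on every element}.\tag{4.6}$$

*Proof.* Existence is Proposition 3.4. A second solution $(u',p')$ in the ball is a fixed point of (4.1) and satisfies (3.6). By (4.2), $E(u',p')\le C_1(2\rho+\eta)E(u',p')$, so the two solutions coincide.

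Now let $\xi,\xi'\in\mathcal E$ differ only on one element $T$, by an amount $\theta$. Denote their solutions by $(\bar u,\bar p)$ and $(u',p')$. Then $(u',p')$ is a fixed point of the perturbed step for the noise $\xi$, with $|s_0|\le\beta^{-1}|\theta|\chi_T$. By (4.2), (3.4) and (3.1),

$$E(u',p')\le C\frac{\alpha^{-1/2-d/8}}{N\beta}|\theta|\le\frac{C|\theta|}{\alpha\beta N}\le C\eta^2|\theta|.$$

Hence $\|F(u')-F(\bar u)\|_\infty\le|\theta|/2$ for small $\eta$. If both residuals on $T$ lie within $N^{-2}$ of $\beta$, it follows that $|\theta|\le4N^{-2}$.

Condition on the noise outside $T$. Consider the values of $\xi_T$ for which $\mathcal E$ occurs and the residual on $T$ lies within $N^{-2}$ of $\beta$. If there is such a value, let $t_0=t(\bar u)_T\in[-\tau,\tau]$ correspond to it. All such values then satisfy $|t_0-\xi_T-\beta|\le5N^{-2}$. By (N1), their probability is at most $5MN^{-2}$. The same holds with $-\beta$ in place of $\beta$. Summing over the elements proves the claim. □

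We can now prove the main result.

**Theorem 4.3.** *Assume (A1)–(A4), (N1) and (N2). There are $\rho,\alpha_0,\eta_0,C_*,C>0$ such that the following holds whenever $0<\alpha\le\alpha_0$, $0<\beta\le1$ and $\eta\le\eta_0$. With probability at least $1-C/N$:*

1. *The system $(\mathrm{OS}_h)$ has exactly one solution $(\bar u,\bar p)$ with $\|\bar u-\Pi u^\dagger\|\le\rho$, and $\bar u$ is a strict local minimizer of $J$.*
2. *For $p^0=0$ and every $u^0\in U_h$ with $\|u^0-\Pi u^\dagger\|\le\rho$, the iteration (4.1) is well defined. The errors $E_k=E(u^k,p^k)$ satisfy $C_*E_1\le1/2$ and $E_{k+1}\le E_k/2$ for $k\ge1$. Moreover,*
$$E_{k+1}\le C_*E_k^2$$
*for all but at most $\lceil4\log N/\log(1/\eta)\rceil$ indices $k\ge1$.*
3. *If also $\eta\le N^{-\nu}$ with $0<\nu\le1$, then $E_{k+1}\le CE_k^{1+\nu/2}$ for all $k\ge1$. For $0<\mathrm{tol}\le1/2$, we have $E_k\le\mathrm{tol}$ whenever*
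$$k\ge\log_2\log_2(1/\mathrm{tol})+4/\nu+3.$$

*In particular, this applies to (1.2). The constants are independent of $\alpha$, $\beta$ and $h$ for the noise in Example 2.2(a), and independent of $\alpha$ and $h$ for the noise in Example 2.2(b).*

*Proof.* We work on the part of $\mathcal E$ where (4.6) holds, which has probability at least $1-C/N$. Existence and uniqueness follow from Lemma 4.2. By (4.6), $J$ is $C^2$ near $\bar u$, with Hessian $\alpha+B+K^*D(t)K$ evaluated at $(\bar u,\bar p)$. By (3.2),

$$|\langle(D(t)-g)Kv,Kv\rangle|\le C\eta\big(\alpha\|v\|^2+\|Kv\|^2\big).$$

Together with (3.7), this shows that the Hessian is positive definite. This proves (1).

Put $C_*=2C_1$. By (3.6), $E_0\le2\rho+\Lambda_0\le\Lambda$. Thus (4.2) gives

$$E_1\le2C_1(\Lambda+1)\rho\le\rho_1.$$

Whenever $E_k\le\rho_1$, we have $u^k\in\mathcal U$ and $\|p^k\|_{Y^*}\le\Lambda\alpha$. The next step is therefore defined, and

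$$E_{k+1}\le C_1(E_k+\eta)E_k\le E_k/2.$$

By induction, this holds for all $k\ge1$.

If $E_k\ge\eta$, this estimate is quadratic with constant $C_*$. Choose $c_1\in(0,1]$ such that $c_1\|F(u)-F(\bar u)\|_\infty\le\|u-\bar u\|$ on $\mathcal U$. If $E_k\le c_1N^{-2}$, then (4.6) places us in the affine case of Proposition 4.1, and the step is again quadratic.

The remaining indices satisfy $c_1N^{-2}<E_k<\eta$. Take $\eta_0\le\min\{c_1,C_*^{-2}\}$. At these indices,

$$E_{k+1}\le C_*\eta E_k\le\sqrt\eta\,E_k.$$

After $\lceil4\log N/\log(1/\eta)\rceil$ such steps, the error is at most $\eta N^{-2}\le c_1N^{-2}$. This proves (2).

If $\eta\le N^{-\nu}$, there are at most $\lceil4/\nu\rceil$ exceptional indices, and at each of them $\eta\le(E_k/c_1)^{\nu/2}$. This gives the order $1+\nu/2$. Every other step at least squares $C_*E_k\le1/2$, which gives the iteration count. □

**Remark 4.4.** For $\alpha=N^{-a}$ and $\beta=N^{-b}$ with $a>0$, $b\ge0$, and the noise in Example 2.2(a), part (3) applies for large $N$ whenever

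$$(d+4)a+2(d+2)b<4.$$

By (3.2) with $z=1$, the inactive set has measure at most $C\beta$. Hence $\|\bar p\|^2\ge|\Omega|-C\beta$. For $b>0$, the discrete counterpart $\alpha>C\|\bar p\|$ of the condition in [7] therefore fails for all large $N$.

If $\alpha$ is fixed and a second-order condition is retained, most of our assumptions can be dropped. In the next theorem, $u^\dagger$ only specifies the center of $\mathcal U$, and $\rho_0$ is arbitrary. The data may be any deterministic function plus independent Laplace noise, for example.

**Theorem 4.5.** *Fix $\alpha,\gamma>0$ and assume (A1). Let the values $y^\delta_T$ be independent, with densities that are bounded by $M$ and $M$-Lipschitz. There are $\rho',\eta_0,C>0$, independent of $h$ and $\beta\in(0,1]$, with the following property. If*

$$\eta_1:=(N\beta^{1+d/2})^{-2/(d+4)}\le\eta_0,$$

*then with probability at least $1-\exp(-N^{1/5})$, every solution of $(\mathrm{OS}_h)$ with $\|\bar u-\Pi u^\dagger\|\le\rho_0/2$ and*

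$$\alpha\|v\|^2+\langle F''(\bar u)(v,v),\bar p\rangle\ge\gamma\|v\|^2\qquad\text{for all }v\in U_h$$

*attracts the iteration (4.1) from all starting points with $E_0\le\rho'$. The errors satisfy*

$$E_{k+1}\le C(E_k+\eta_1)E_k\le E_k/2,$$

*and $E_{k+1}\le CE_k^2$ for all sufficiently large $k$.*

*Proof.* Set $y_h^\dagger=F(\Pi u^\dagger)$ and $\xi=y^\delta-y_h^\dagger$. Then (N1) holds for every $\tau$, with $4M$ in place of $M$. Choose $\tau,R$ so that $t(\mathcal U)\subset\mathcal B$. Proposition 3.1, applied with $1$ in place of $\alpha$, gives (3.2) and (3.3) in the norm $\|\cdot\|_{Y^*}$ with the factor $C\eta_1$.

If $E(u,p)\le\rho'$ and $\rho'$ is small, then $u\in\mathcal U$ and $\alpha+B\ge\gamma/2$, by (A1) and $\|\bar p\|_{Y^*}\le|\Omega|^{1/2}$. Since $0\le g\le C$, testing (3.8) with $v$ now gives

$$\|v\|+\|q\|_{Y^*}\le C\big(\|a\|+\|gz\|+\|s\|_{Y^*}\big).$$

Only the product $gz$ occurs here, so no division by $g$ is needed. For the terms in (4.3), the Lipschitz continuity of $G_T'$ gives $\|gz\|\le C\|e\|^2$, and the first inequality in (4.4) gives $\|a\|\le CE(u,p)\|e\|$. Also $\|s\|_{Y^*}\le C\eta_1(\|e\|+\|v\|)$. Nonsingularity and the error estimate follow by absorption, as in Proposition 4.1.

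Because $\operatorname{sign}_\beta$ is piecewise affine and there are finitely many elements, the affine case holds for all large $k$. Using (4.5) then gives the quadratic estimate. □

## 5. Conclusion

For the potential problem with noise of a smooth symmetric density, and for small $\alpha$ and $\eta$, the primal-dual Newton method with $c=\beta$ converges with high probability from a fixed neighborhood of the true potential. It needs no second-order hypothesis, damping or continuation. Averaging removes the dependence on $\beta$. The dependence on $\alpha$ disappears because the averaged nonlinear remainders lie essentially in the range of the derivative, while the Newton multipliers remain of size $\alpha$ in a weak norm. The case $\beta=0$, and bounds uniform in $\beta$ for purely impulsive noise, are not settled here.

## A. Verification of the assumptions for the model problem

Let $V_h$ be the space of continuous piecewise linear functions, and let $S_h(u)\in V_h$ be the Galerkin solution of (1.2).

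**Proposition A.1.** *Under the conditions stated after (1.2), assumptions (A1)–(A4) hold for $y_h^\dagger=\Pi S(u^\dagger)$, and also for $y_h^\dagger=F(\Pi u^\dagger)$.*

*Proof.* Let $P$ and $R_h$ be the $L^2$ and $H^1$ projections onto $V_h$. Let $L_h$ be the Galerkin operator of $1-\Delta$, and put $\|y\|_h=\|L_hy\|$. On a convex domain, $1-\Delta:W\to L^2$ is an isomorphism [10]. The standard error and inverse estimates [4] give, for $Z\in W$,

$$\|R_hZ\|_h\le C\|Z\|_{H^2},\qquad \|Z-R_hZ\|+h^{d/2}\|Z-R_hZ\|_\infty\le Ch^2\|Z\|_{H^2}.\tag{A.1}$$

Every $y\in V_h$ equals $R_h\tilde y$, where $\tilde y=(1-\Delta)^{-1}L_hy$ satisfies $\|\tilde y\|_{H^2}\le C\|y\|_h$. Using (A.1), Lemma 2.1, the embedding $H^2\subset C^{0,1/2}$ and the inverse estimate $h^2\|y\|_h\le C\|y\|$, we obtain

$$\|\Pi y\|_Y\le C\|y\|_h,\qquad \|y-\Pi y\|_\infty\le Ch^{1/2}\|y\|_h,\qquad \|y\|_\infty\le C\|y\|^{1-d/4}\|y\|_h^{d/4}.\tag{A.2}$$

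The Poincaré inequality and $\|\nabla y\|^2\le\|y\|\|y\|_h$ also give

$$\|y\|\le2\|\Pi y\|+Ch^2\|y\|_h.\tag{A.3}$$

*Assumption (A1).* Put $A_uy=L_hy+P((u-1)y)$. For $u=\Pi u^\dagger\ge c_0$ we have

$$c_0\|y\|\le\|A_uy\|,\qquad \|y\|_h\le\|A_uy\|+C\|y\|_\infty.$$

By (A.2) and Young's inequality, $\|A_uy\|\simeq\|y\|_h$. Since $\|(A_u-A_{u'})y\|\le C\|u-u'\|\|y\|_h$, this equivalence persists on $\mathcal U$ for small $\rho_0$. Thus $S_h(u)=A_u^{-1}Pf$ is smooth there, and

$$S_h^{(j)}(u)(v_1,\dots,v_j)=-\sum_{i=1}^jA_u^{-1}P\Big(v_i\,S_h^{(j-1)}(u)\big((v_l)_{l\ne i}\big)\Big).\tag{A.4}$$

Induction bounds these derivatives in $\|\cdot\|_h$, and (A.2) gives (A1).

*Assumption (A4).* Only the first choice of $y_h^\dagger$ requires proof. The same argument shows that $-\Delta+u:W\to L^2$ is uniformly invertible for $u\ge c_0$ in bounded subsets of $L^2$. Hence $S(\Pi u^\dagger)\to S(u^\dagger)$ in $H^2$, and the Aubin–Nitsche argument gives

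$$\|S_h(\Pi u^\dagger)-S(\Pi u^\dagger)\|\le Ch^2.$$

Take $b_1=\Pi(S_h-S)(\Pi u^\dagger)$ and $b_2=\Pi(S(\Pi u^\dagger)-S(u^\dagger))$.

By (A.1) and (A.2), it also follows that $S_h(\Pi u^\dagger)\to S(u^\dagger)$ uniformly. After decreasing $\rho_0$ and $h_0$, we therefore have $y:=S_h(u)\ge c_2>0$ for all $u\in\mathcal U$.

*Assumption (A2).* For $q\in U_h$, let $\lambda=A_u^{-1}Pq$. Then $\|\lambda\|_h\le C\|q\|$ and

$$-K^*q=\Pi(y\lambda)=(\Pi y)(\Pi\lambda)+\Pi\big((y-\Pi y)\lambda\big).$$

Thus $c_2\|\Pi\lambda\|\le\|K^*q\|+Ch^{1/2}\|\lambda\|$. For small $h$, (A.3) yields $\|\lambda\|\le C(\|K^*q\|+h^2\|q\|)$. For $Z\in W$ we have

$$\langle q,\Pi Z\rangle=\langle\lambda,A_uR_hZ\rangle+\langle q,Z-R_hZ\rangle,$$

and therefore $\|q\|_{Y^*}\le C(\|K^*q\|+h^2\|q\|)$.

Given $z$, choose $q=(KK^*+h^4)^{-1}z$ and $w=K^*q$. Then $z-Kw=h^4q$, and

$$\|w\|^2+h^4\|q\|^2=\langle q,z\rangle\le C\big(\|w\|+h^2\|q\|\big)\|z\|_Y.$$

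This is (A2).

*Assumption (A3).* Let $\|v\|=1$ and $\zeta=S_h'(u)v$. Then $\|\zeta\|_h\le C$, and (A.3) gives

$$\|\zeta\|\le2\|Kv\|+Ch^2.\tag{A.5}$$

By (A.4) and (A.2),

$$\|F''(u)(v,v)\|_Y\le C\|\zeta\|_\infty\le C\|\zeta\|^{1-d/4}\le\kappa/4+C_\kappa\|\zeta\|.$$

For small $h$, the functions $\tilde y$ associated with $y=S_h(u)$ are bounded in $H^2$ and bounded below by $c_2/2$. The quotients $u^\dagger/\tilde y$ therefore form a precompact subset of $L^2$. Since $W$ is dense in $L^2$, there is a finite subset of $W$, depending on $\kappa$ but not on $u$ or $h$, that always contains a $\psi$ with $\|u^\dagger-\tilde y\psi\|\le\kappa/8$. By (A.1), $\|u^\dagger-yR_h\psi\|\le\kappa/4$ for small $h$. As $A_u\zeta=-P(vy)$, we conclude that

$$|\langle u^\dagger,v\rangle|\le\kappa/4+|\langle A_uR_h\psi,\zeta\rangle|\le\kappa/4+C_\kappa\|\zeta\|.$$

Adding the last two estimates and using (A.5) proves (A3) for sufficiently small $h_\kappa$. □
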